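\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\core{\textup{core}}
\def\St{\textup{St}}
\def\eps{\varepsilon}

\begin{document}

\title{Under SETH, Base 2 Is Optimal for\\ Proportionality by Item Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In \textsc{Proportionality by Item Deletion (PID)}, $n$ agents rank $m$ indivisible items strictly, and the question is whether at most $k$ items can be removed so that the rest admit a proportional allocation. Dorn, de Haan, and Schlotter noted that exhaustive search solves PID in $O^\star(2^m)$ time, and they excluded time $2^{o(m)}$ under the Exponential Time Hypothesis. We prove that under the Strong Exponential Time Hypothesis (SETH) the base~2 cannot be lowered at all. More precisely, for all $0<\alpha\le 1/2$ and $\eps>0$, SETH implies that for some constant $C$ no algorithm runs in $O(2^{(H(\alpha)-\eps)m})$ time on the instances with $k\le\alpha m$ and $n\le C\sqrt m$. Here $H$ is the binary entropy, so the bound matches exhaustive search. The order $\sqrt m$ is best possible: for every $\eps>0$ there is a $\gamma>0$ such that the instances with $n\le\gamma\sqrt m$ can be solved in $O(2^{\eps m})$ time. With no bound on $n$, we also show that PID is $\mathsf{W[SAT]}$-hard for the parameter $k$, and that SETH excludes time $O(m^{k+1-\eps})$ for every fixed $k\ge2$.
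\end{abstract}

\section{Introduction}

When indivisible items are shared among agents, a fair outcome may be impossible merely because several agents have the same favorites. One remedy is to withhold some items and divide the others. Dorn, de Haan, and Schlotter~\cite{DHS} studied this form of control for $n$ agents who report only strict rankings of $m$ items. An allocation is \emph{proportional} in this setting if every agent receives at least a $1/n$ fraction of each initial part of her ranking. The problem \textsc{Proportionality by Item Deletion (PID)} asks whether such an allocation exists after deleting at most $k$ items.

Whether a given set of items can be divided proportionally is a bipartite matching question~\cite{AGMW}, so PID can be solved by trying all deletion sets. This method ignores the considerable structure of the problem, which for three agents even yields a polynomial-time algorithm~\cite{DHS}. It is therefore natural to hope for an improvement in general, say from $2^m$ to $2^{m/2}$ steps. We show that under SETH no smaller base is possible, and we determine the order of the number of agents at which this happens.

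\subsection{Related Work}

Control problems in fair division were studied systematically by Aziz, Schlotter, and Walsh~\cite{ASW}, following an algorithm of Brams, Kilgour, and Klamler~\cite{BKK} that withholds items to obtain envy-freeness between two agents.

The closest work is that of Dorn et al.~\cite{DHS}. Besides their algorithm for three agents, they give three lower bounds for an unbounded number of agents. PID is $\mathsf{W}[3]$-hard for the parameter $k$; the exponent of the $m^{O(k)}$ algorithm cannot be reduced to $o(k)$ if $\mathsf{FPT}\ne\mathsf{W}[1]$; and there is no $2^{o(m)}$ algorithm under the Exponential Time Hypothesis. The journal version~\cite{DHS21} adds, among other things, an inapproximability result. These bounds leave open both the base of the exponential and the constant in the exponent $O(k)$, and we know of no published improvement on either.

Two results on integer programming indicate why the base is hard to determine. Impagliazzo, Lovett, Paturi, and Schneider~\cite{ILPS} solve systems of $O(v)$ linear inequalities in $v$ Boolean variables exponentially faster than $2^v$. So gadgets that merely impose such inequalities, at a cost of an item each, are not enough. Knop, Pilipczuk, and Wrochna~\cite{KPW} use detecting matrices to compress a formula into sublinearly many equations with $0/1$ coefficients. Our compression is similar in spirit, but theirs uses new variables for every clause, which we cannot afford.

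We borrow several ideas. From~\cite{DHS} we take the use of items reserved for other agents as padding in preference lists, the description of obstructions by prefixes, and the idea of putting $n$ deleted items back at once (Lemma~4 there, for $n=3$). Encoding groups of variables by sets of fixed size is standard in SETH reductions, see Cygan et al.~\cite{Cygan}, and so is listing partial assignments, see P\u{a}tra\c{s}cu and Williams~\cite{PW}. Identity~(\ref{eq-star}) below is the elementary count behind the inversion of the finite Radon transform~\cite{Bolker}.

\subsection{Our Contribution}

Section~\ref{sec:many} deals with an unbounded number of agents. Our main result, Theorem~\ref{thm-main}, implies that under SETH, PID cannot be solved in $O((2-\eps)^m)$ time for any $\eps>0$. In fact, for each $0<\alpha\le1/2$, SETH makes exhaustive search optimal up to a factor $2^{\eps m}$ on the instances with $k\le\alpha m$. This holds already with $C\sqrt m$ agents, where $C$ depends on $\alpha$ and $\eps$.

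The reduction may spend only slightly more than one item per variable, although a formula can have many more clauses than variables. Moreover, an agent's list responds only to the \emph{number} of surviving items in a set. We arrange the variables in affine planes and guess the number of true variables on certain lines. After this inexpensive guess, a single count reveals the values of many variables, and a small matching gadget checks many clauses at once.

The same construction of profiles strengthens the bounds of~\cite{DHS} for few deletions. By Theorem~\ref{thm-small}, PID is $\mathsf{W[SAT]}$-hard for the parameter $k$, hence $\mathsf{W}[t]$-hard for all $t$, and under SETH it has no $O(m^{k+1-\eps})$ algorithm for any fixed $k\ge2$.

Section~\ref{sec:few} shows that the number of agents in Theorem~\ref{thm-main} has the right order: for every $\eps>0$, time $O(2^{\eps m})$ suffices if $n/\sqrt m$ is small enough (Theorem~\ref{thm-few}). To summarize, let $\beta(C)$ be the infimum of all $b\ge 1$ such that PID can be solved in $O(b^m)$ time on the instances with $n\le C\sqrt m$. Then
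$$\lim_{C\to0}\beta(C)=1 \qquad\text{and, under SETH,}\qquad \lim_{C\to\infty}\beta(C)=2 .$$

\section{Preliminaries}

Logarithms have base 2, and $O^\star$ hides polynomial factors. We write $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. For $0<\alpha\le1/2$, a set of size $m$ has at most $2^{H(\alpha)m}$ subsets of size at most $\alpha m$, and $\binom{m}{\lfloor\alpha m\rfloor}=2^{(H(\alpha)-o(1))m}$.

\medskip
\noindent
{\bf Profiles and proportionality.}
A \emph{profile} $\P=(N,I,L)$ consists of a set $N$ of $n$ agents, a set $I$ of $m$ items, and a linear ordering $L^x$ of $I$ for each agent $x$, best item first. A \emph{prefix} of $L^x$ is the set of its first $i$ items for some $0\le i\le m$. For $K\subseteq I$, an allocation $\pi\colon K\to N$ is \emph{proportional} if every agent $x$ receives at least $|K\cap Q|/n$ items from every prefix $Q$ of $L^x$. If such a $\pi$ exists, we call $K$ \emph{feasible}. The items of $K$ are \emph{kept} and the others are \emph{deleted}.

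\medskip
\noindent
{\bf The control problem.}
An instance $(\P,k)$ of PID is a yes-instance if there is a feasible set $K$ with $|I\setminus K|\le k$. Feasibility can be tested in polynomial time~\cite{AGMW}. Hence exhaustive search takes $O^\star(2^m)$ time, and $O^\star(2^{H(\alpha)m})$ time if $k\le\alpha m$ and $\alpha\le1/2$.

\medskip
\noindent
{\bf Satisfiability.}
SETH~\cite{IP} states that for every $\delta>0$ there is a $q$ such that $q$-\textsc{Sat} on $\nu$ variables cannot be solved in $O(2^{(1-\delta)\nu})$ time. We use the Sparsification Lemma in the following form~\cite{IP,IPZ}. For all $q$ and $\eta>0$ there is a $\Delta$ such that any $q$-CNF formula on $\nu$ variables can be rewritten, in $O^\star(2^{\eta\nu})$ time, as a disjunction of at most $2^{\eta\nu}$ $q$-CNF formulas on the same variables, in each of which every variable occurs in at most $\Delta$ clauses.

\section{Unbounded Number of Agents}
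\label{sec:many}

Our reductions pass through an intermediate problem. We first translate it into PID, and then encode formulas in it.

\subsection{Basic Concepts: Counting Systems and Timetables}

{\bf Counting systems.}
A \emph{counting system} $\Sigma$ consists of a ground set $V$ partitioned into nonempty \emph{blocks}, a \emph{quota} $\lambda(B)\in\{0,\dots,|B|\}$ for each block $B$, and a family of tests. A \emph{test of order $g$} has $g$ \emph{rows}. Its $j$th row consists of a set $S_j\subseteq V$ and pairwise distinct integers $\theta_{j,1},\dots,\theta_{j,g}$, the \emph{thresholds} of the row in columns $1,\dots,g$. A set $X\subseteq V$ \emph{passes} the test if there is a permutation $\sigma$ of $\{1,\dots,g\}$ with
$$|X\cap S_j|\ge\theta_{j,\sigma(j)}\qquad\text{for all } j .$$
We say that $X$ \emph{meets the quotas} if $|X\cap B|=\lambda(B)$ for all blocks $B$. A \emph{model} of $\Sigma$ is a set that meets the quotas and passes all tests. Every model omits exactly $k(\Sigma)=|V|-\sum_B\lambda(B)$ elements.

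The \emph{span} of a row is the union of the blocks that its set intersects. The system is \emph{$c$-bounded} if the sizes of blocks and spans, the orders of tests, and the absolute values of thresholds are at most $c$, and each block lies in the spans of at most $c$ rows.

\medskip
\noindent
{\bf Timetables.}
Let $c\ge1$ be an integer bounding the quotas and the absolute values of the thresholds of $\Sigma$. A \emph{timetable} for $\Sigma$ has $n$ agents, of whom $s\ge2c+1$ are \emph{guards} and the others are \emph{workers}. It has rounds $1,\dots,T$, first some \emph{selection rounds} and then some \emph{checking rounds}. Each block $B$ is assigned to a selection round and to $\lambda(B)$ workers, its \emph{owners}. Each test is assigned to a checking round, and each of its rows to a worker. The blocks and rows assigned to a worker are her \emph{duties}. We require the following.
\begin{description}
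\item[(T1)] No worker has two duties in the same round.
\item[(T2)] The blocks of each selection round satisfy $\sum_B(|B|-\lambda(B))<n$.
\item[(T3)] For each worker, the spans of her rows are pairwise disjoint, avoid the blocks she owns, and have at most $s-2c-1$ elements in total.
\end{description}

\subsection{From Counting Systems to Profiles}

\begin{lemma}
\label{lem-profile}
Let $\Sigma$ be a counting system with a timetable as above, and let $k=k(\Sigma)$. In polynomial time we can construct a profile $\P$ with $n$ agents and $m=n(T+1)+k\ge|V|$ items such that $(\P,k)$ is a yes-instance of PID if and only if $\Sigma$ has a model.
\end{lemma}

\begin{proof}
Add a round $0$ without duties, and call an agent \emph{idle} in a round if she has no duty in it. The item set is the disjoint union of \emph{segments} $I_0,\dots,I_T$. The segment $I_\rho$ contains
\begin{itemize}
\item a \emph{private item} $z_{\rho,x}$ for each agent $x$ who is idle in round $\rho$,
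\item the elements of all blocks assigned to round $\rho$, and
\item \emph{column items} $y_1,\dots,y_g$ for each test of order $g$ assigned to round $\rho$.
\end{itemize}
By (T1), a selection round has $|I_\rho|=n+\sum_B(|B|-\lambda(B))$, where the sum is over its blocks, and any other round has $|I_\rho|=n$. Hence $m=n(T+1)+k$, and by (T2) every segment has fewer than $2n$ items. Let $I_{<\rho}=I_0\cup\dots\cup I_{\rho-1}$, and let $G_\rho$ be the set of the guards' $s$ private items in $I_\rho$.

Fix a set $Z\subseteq G_0$ of $c$ items. Each worker \emph{postpones} $Z$ and the spans of her rows, while guards postpone nothing. Fix an ordering of all items, and write $[A]$ for a set $A$ listed in this order. For each agent $x$ and round $\rho$ we define an ordering $O_{x,\rho}$ of those items of $I_\rho$ that $x$ does not postpone. It begins as follows and continues in the fixed order.
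\begin{itemize}
\item If $x$ is idle, it begins with $z_{\rho,x}$, followed by the remaining items of $G_\rho$ that $x$ does not postpone.
\item If $x$ owns the block $B$ in round $\rho$, it begins with $[B],[G_\rho]$. By (T3), she does not postpone $B$.
\item Suppose that $x$ has row $j$ of a test with column items $y_1,\dots,y_g$ in round $\rho$. Let $o_{x,\rho}=1+c+\sum_B\lambda(B)$, where $B$ ranges over the blocks in the spans of her rows in later rounds. We put $y_i$ in position $o_{x,\rho}+\theta_{j,i}$ and fill the rest of the first $s$ positions with items of $G_\rho$. By (T3) we have $c+1\le o_{x,\rho}\le s-c$, so the positions of the $y_i$ are distinct elements of $\{1,\dots,s\}$.
\end{itemize}
To obtain $L^x$, concatenate $O_{x,0},\dots,O_{x,T}$. Whenever $x$ has a row with set $S$ and span $\widehat S$ in round $\rho$, replace $O_{x,\rho}$ by
$$[\widehat S\setminus S],\ O_{x,\rho},\ [S].$$
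Finally, append $[Z]$ if $x$ is a worker. By (T3), each item is listed exactly once.

As selection rounds precede checking rounds, the items before $O_{x,\rho}$ in $L^x$ form a set $I_{<\rho}\setminus W_{x,\rho}$ with $W_{x,\rho}\subseteq I_{<\rho}$. If $x$ is a guard or $\rho=0$, then $W_{x,\rho}=\emptyset$. Otherwise $Z\subseteq W_{x,\rho}$, and $|W_{x,\rho}|\le s-1$ by (T3). Consequently:
\begin{itemize}
\item[$(*)$] For $1\le\rho\le T+1$, every list has a prefix that is contained in $I_{<\rho}$ and omits at most $s-1<n$ of its items. For a guard, $I_{<\rho}$ itself is a prefix.
\end{itemize}

\smallskip
\noindent
{\bf Windows.}
Call an allocation $\pi$ of a set $K$ \emph{regular} if it gives each agent exactly one item from each segment. In that case, the \emph{window} of $x$ in round $\rho$ consists of the first $1+|K\cap W_{x,\rho}|\le s$ kept items of $L^x$, counted from the start of $O_{x,\rho}$. Exactly $n\rho-|K\cap W_{x,\rho}|$ kept items precede it, so the window ends with the $(n\rho+1)$st kept item of $L^x$.

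We claim that a regular $\pi$ is proportional if and only if, for all $x$ and $\rho$, the item that $x$ receives from $I_\rho$ lies in her window. If this condition holds, then $x$ receives at least $\rho+1$ of her best $n\rho+1$ kept items for each $\rho$, which gives proportionality. Conversely, by $(*)$ her best $n\rho+1$ kept items lie in $I_{<\rho+1}$. A proportional $\pi$ gives her at least $\rho+1$ of them, and she has only $\rho+1$ items from $I_{<\rho+1}$. So her item from $I_\rho$ is among them, and hence in her window.

Suppose that $\pi$ is regular and that $X=K\cap V$ meets the quotas. By regularity, $I_0$ and the segments of checking rounds are kept entirely. If $x$ has row $j$ of a test in round $\rho$, then $W_{x,\rho}$ is the disjoint union of $Z$, the set $S_j$, and the spans of her later rows. Her window therefore consists of the first $o_{x,\rho}+|X\cap S_j|\le s$ positions of $O_{x,\rho}$. Thus:
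\begin{itemize}
\item[$(**)$] Apart from items of $G_\rho$, her window contains exactly those column items $y_i$ of her test for which $|X\cap S_j|\ge\theta_{j,i}$.
\end{itemize}

\smallskip
\noindent
{\bf From a model to an allocation.}
Let $X$ be a model, and delete the $k$ items of $V\setminus X$. Give each private item to its agent. Give the items of $X\cap B$ to the owners of $B$, one each. For a test passed with the permutation $\sigma$, give $y_{\sigma(j)}$ to the worker of row $j$. This allocation is regular. An idle agent's window starts with her private item. The window of an owner of $B$ has more than $c\ge\lambda(B)$ items, so it contains $X\cap B$. Workers with rows are covered by $(**)$. Hence the allocation is proportional.

\smallskip
\noindent
{\bf From an allocation to a model.}
Let $\pi$ be a proportional allocation of a set $K$ with $|K|\ge m-k=n(T+1)$.

First we show that $\pi$ is regular. Fix $1\le\rho\le T+1$ and write $|K\cap I_{<\rho}|=nt+r$ with $0\le r<n$. By $(*)$, every agent receives at least $\lceil(nt+r-s+1)/n\rceil\ge t$ items of $I_{<\rho}$. If $r\ge1$, then each guard receives at least $t+1$ of them, which forces $r\ge s$. But then the same bound shows that every agent receives at least $t+1$, contradicting $r<n$. So $r=0$, and all agents receive equally many items of $I_{<\rho}$. Taking differences, they receive equally many items of each segment. This number is at most one because $|I_\rho|<2n$, and it is exactly one because $|K|\ge n(T+1)$.

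Next, a guard's window in round $\rho$ consists only of her best kept item of $I_\rho$, so these items must be distinct. If some but not all of $G_\rho$ were deleted, a guard whose private item is deleted would have the same best item as a guard whose private item is kept. If all of $G_\rho$ were deleted, all $s\ge2$ guards would have the same best item. So $G_\rho$ is kept and is allocated to the guards.

Now let $\rho\ge1$. Since windows have at most $s=|G_\rho|$ items, the window of an idle worker $x$ lies in $\{z_{\rho,x}\}\cup G_\rho$, and that of an owner of $B$ lies in $B\cup G_\rho$. Hence idle agents receive their private items, and owners receive items of their own blocks. This accounts for all kept items of the selection rounds, so $X=K\cap V$ meets the quotas. By $(**)$, the column items received by the workers of a test define a permutation with which $X$ passes that test. Thus $X$ is a model.
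\qed
\end{proof}

For bounded systems with few rows there is a timetable with few agents in which almost all items come from $V$.

\begin{lemma}
\label{lem-timetable}
For every integer $c\ge1$ and every $\eta>0$ there is a $C$ with the following property. Let $\Sigma$ be a $c$-bounded system with $v=|V|$ sufficiently large, with $J\le v$ rows in total, and with $k=k(\Sigma)\le v/2$. Then in polynomial time we can find a timetable for $\Sigma$ with $n\le C\sqrt v$ and $n(T+1)+k\le(1+\eta)v+2J$.
\end{lemma}

\begin{proof}
Fix an integer $C_0\ge\max\{4c,8/\eta\}$, and let $s=\lceil\sqrt v\,\rceil$, $n=C_0s$, and $C=2C_0$. For large $v$ we have $s\ge6c+2$ and $n-s-3c^2\ge n/2$.

We begin with the blocks. Let $\tau=k/(v-k)\le1$. The numbers $d(B)=|B|-\lambda(B)-\tau\lambda(B)$ lie in $[-c,c]$ and sum to zero. Order the blocks so that all partial sums of $d$ lie in $[-c,c]$: take a block with $d(B)\le0$ whenever the current sum is nonnegative, and one with $d(B)>0$ otherwise. Cut this sequence greedily into maximal runs of total quota at most $n-s$. Each run becomes a selection round, with distinct workers as owners. In a run,
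$$\sum_B(|B|-\lambda(B))\le\tau(n-s)+2c<n,$$
so (T2) holds. Each run but the last has total quota above $n-s-c\ge n/2$. The number $T_1$ of selection rounds therefore satisfies
$$nT_1\le\frac{n(v-k)}{n-s-c}+n\le v-k+\frac{2(s+c)v}{n}+n\le v-k+\frac{\eta v}{2}+n .$$

Next, cut the sequence of tests greedily into maximal runs with at most $n-s-2c^2$ rows. These are the checking rounds. Each but the last has at least $n/2$ rows, so their number is $T_2\le2J/n+1$. Assign the rows to workers one at a time. The span of a row contains at most $c$ blocks, and each of these has at most $c$ owners and lies in at most $c$ spans. So the disjointness requirements of (T3) exclude at most $2c^2$ workers, and (T1) excludes fewer than $n-s-2c^2$. Some worker is always available. The spans of a worker's rows have total size at most
$$cT_2\le 2cs/C_0+c\le s/2+c\le s-2c-1,$$
which completes (T3). Finally, $n(T_1+T_2+1)+k\le(1+\eta/2)v+2J+3n$, and $3n\le\eta v/2$ for large $v$.
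\qed
\end{proof}

\subsection{From Formulas to Counting Systems}

An \emph{$(r,\Delta)$-formula} is a conjunction of Boolean constraints, each given by a truth table on between $1$ and $r$ variables, in which every variable occurs in at most $\Delta$ constraints. The next lemma expresses such a formula with an arbitrarily small number of rows per variable and only a constant number of new variables.

\begin{lemma}
\label{lem-compress}
For all integers $r,\Delta\ge1$ and every $\eta>0$ there is an integer $c$ with the following property. Given an integer $k$ and an $(r,\Delta)$-formula $\Phi$ on a sufficiently large number $v$ of variables, we can list in $O^\star(2^{\eta v})$ time a family of $c$-bounded counting systems $\Sigma$, each with $v\le|V|\le v+c$, at most $\eta v$ rows, and $k(\Sigma)=k$, such that
\begin{itemize}
\item[(a)] if $\Phi$ has a satisfying assignment with exactly $k$ false variables, then some listed system has a model, and
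\item[(b)] if some listed system has a model, then $\Phi$ is satisfiable.
\end{itemize}
\end{lemma}

\begin{proof}
Fix an integer $u\ge10\Delta/\eta$, and let $D=ru$ and $R=2^D$. Then fix a prime $p\ge R^2$ with $R^2\log(p+1)/p\le\eta/10$. Divide the at most $\Delta v$ constraints into $M\le\eta v/10+1$ \emph{batches} of at most $u$ constraints. Each batch involves at most $D$ variables. We describe a system that depends on two guesses, and we list it for all their possible values.

\smallskip
\noindent
{\bf Blocks and lines.}
A variable shares a batch with fewer than $\Delta D$ others. So we can color the variables greedily with $\Delta D$ colors such that the variables of each batch have distinct colors. Add fewer than $p^2$ dummy variables to each color class to make its size divisible by $p^2$, and split the classes into blocks of size $p^2$. Their union $V$ has at most $v+\Delta Dp^2\le2v$ elements. We regard $X\subseteq V$ as the assignment whose true variables are those in $X$.

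Identify each block with the affine plane $\mathbb{F}_p^2$. By a \emph{line} we mean a line in one of these planes with slope in $\{0,\dots,R^2-1\}$. There are at most $2R^2v/p$ lines. Within a block, the lines of one slope form a partition, and two lines of different slopes have exactly one common point.

The first guess is a number $\lambda(\ell)\in\{0,\dots,p\}$ for each line $\ell$. We require that in each block $B$ the sum of these numbers over the lines of one slope is the same for all slopes, and we take this sum as the quota $\lambda(B)$. We also require $|V|-\sum_B\lambda(B)=k$. For each line we add the test $|X\cap\ell|\ge\lambda(\ell)$ of order one. Since parallel lines partition a block, $X$ meets the quotas and passes these tests if and only if $|X\cap\ell|=\lambda(\ell)$ for all lines. We call such an $X$ \emph{consistent}.

\smallskip
\noindent
{\bf Reading a batch with one count.}
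For $e\in V$ and $1\le w<R^2$, let $\ell_0,\dots,\ell_w$ be the lines through $e$ with slopes $0,\dots,w$, and let $\St(e,w)$ be their union. These lines cover $e$ exactly $w+1$ times, and every other point of $\St(e,w)$ once. Writing $X(e)\in\{0,1\}$ for the value of $e$, every consistent $X$ therefore satisfies
\begin{equation}
\label{eq-star}
|X\cap\St(e,w)|=\sum_{i=0}^{w}\lambda(\ell_i)-w\,X(e).
\end{equation}
In other words, an unweighted count gives the variable $e$ the weight $-w$.

Suppose that batch $j$ involves the variables $e_0,\dots,e_{d-1}$. Let
$$t_j(X)=\sum_{i=0}^{d-1}2^iX(e_i)\in\{0,\dots,R-1\},$$
and let $A_j$ be the set of values of $t_j$ for which all constraints of the batch hold. The sets $\St(e_i,2^iR)$ lie in $d$ different blocks. Let $S_j^-$ be their union, and let $S_j^+$ be the complement of $S_j^-$ in the union of these blocks. By~(\ref{eq-star}), there are integers $\kappa_j^+$ and $\kappa_j^-$, computable from the first guess, such that every consistent $X$ satisfies
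\begin{equation}
\label{eq-read}
|X\cap S_j^+|=\kappa_j^++R\,t_j(X),\qquad |X\cap S_j^-|=\kappa_j^--R\,t_j(X).
\end{equation}

\smallskip
\noindent
{\bf Checking the batches.}
Divide the batches into groups of $R$, the last group possibly being smaller. Consider one group, and number its batches $1,\dots,g$. Guessing each value $t_j(X)$ would be too expensive, so our second guess is only their multiset. It is given by a sequence $0\le a_1\le\dots\le a_g\le R-1$, for which there are $\binom{g+R-1}{g}\le4^R$ choices. We add two tests of order $g$. The first has the sets $S_j^+$ and the thresholds
$$\theta^+_{j,i}=\begin{cases}\kappa_j^++Ra_i-(i-1)&\text{if } a_i\in A_j,\\ \kappa_j^++R^2-(i-1)&\text{otherwise.}\end{cases}$$
The second has the sets $S_j^-$ and the thresholds $\theta^-_{j,i}=\kappa_j^--Ra_i-(i-1)$. The thresholds of a row are distinct modulo $R$. Since $0\le i-1<R$, equation~(\ref{eq-read}) shows that for consistent $X$,
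\begin{align*}
|X\cap S_j^+|\ge\theta^+_{j,i}&\iff a_i\in A_j \text{ and } t_j(X)\ge a_i,\\
|X\cap S_j^-|\ge\theta^-_{j,i}&\iff t_j(X)\le a_i .
\end{align*}

To prove (a), let $X$ consist of the true variables and all dummies. For the guesses that record the actual line counts and multisets of $X$, the set $X$ is a model: in both tests of a group, use a permutation $\sigma$ with $a_{\sigma(j)}=t_j(X)$.

To prove (b), let $X$ be a model, so that $X$ is consistent. In each group, the second test gives $\sum_jt_j(X)\le\sum_ia_i$. The first gives a permutation $\sigma$ with $t_j(X)\ge a_{\sigma(j)}$ and $a_{\sigma(j)}\in A_j$ for all $j$. Together these force $t_j(X)=a_{\sigma(j)}\in A_j$. Hence $X$ satisfies every batch.

It remains to check the bounds. For large $v$, the number of guesses is at most
$$(p+1)^{2R^2v/p}\cdot4^{M+R}\le2^{2\eta v/5}\cdot4^{R+1}\le2^{\eta v},$$
and the number of rows is at most $2R^2v/p+2M\le\eta v$. Blocks and spans have at most $Dp^2$ elements, tests have order at most $R$, and each block lies in at most $R^2p+2\Delta p^2$ spans. The thresholds are bounded in terms of $D$ and $p$. So a suitable $c$ exists that depends only on $r$, $\Delta$, and $\eta$.
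\qed
\end{proof}

\subsection{Lower Bound in Terms of the Number of Items}

We can now prove the main result. For $\alpha=1/2$ we have $H(\alpha)=1$, so it shows in particular that the base $2$ cannot be improved under SETH.

\begin{theorem}
\label{thm-main}
Assume SETH, and let $0<\alpha\le1/2$ and $\eps>0$. There is a constant $C$ such that PID cannot be solved in $O(2^{(H(\alpha)-\eps)m})$ time on the instances with $k\le\alpha m$ and $n\le C\sqrt m$.
\end{theorem}

\begin{proof}
Let $h=H(\alpha)-\eps$; we may assume $h>0$. For an integer $b$, put $z=\lfloor\alpha b\rfloor$ and $f=\lfloor\log\binom bz\rfloor$. As $f/b$ tends to $H(\alpha)$, we can fix $b$ such that $f\ge1$ and $hb/f=1-3\delta$ for some $\delta>0$. Choose $0<\eta<1$ with
$$\eta+\frac bf\bigl(\eta+(1+4\eta)h\bigr)\le1-2\delta .$$
By SETH there is a $q$ such that $q$-\textsc{Sat} cannot be solved in $O(2^{(1-\delta)\nu})$ time. Let $\Delta$ be given by the Sparsification Lemma for $q$ and $\eta$. Let $c$ be given by Lemma~\ref{lem-compress} for $(qb,f\Delta+1)$-formulas and $\eta$, and let $C$ be given by Lemma~\ref{lem-timetable} for $c$ and $\eta$. Suppose that the theorem fails for this $C$.

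Take a $q$-CNF formula on $\nu$ variables. We may assume that $\nu$ is large and divisible by $f$. Sparsify the formula, and treat each resulting formula $\varphi$ as follows. Split its variables into groups of $f$, and replace each group by $b$ new variables. Call an assignment to these $b$ variables \emph{valid} if exactly $z$ of them are false, and fix a surjective decoding map from the valid assignments onto $\{0,1\}^f$. Let $\Phi$ have one constraint for each group, requiring validity, and one for each clause of $\varphi$, requiring that the groups it involves are valid and decode to values satisfying the clause.

Then $\Phi$ is a $(qb,f\Delta+1)$-formula on $v=b\nu/f$ variables, and it is satisfiable if and only if $\varphi$ is. Each of its satisfying assignments has exactly $k=z\nu/f\le\alpha v$ false variables. Apply Lemma~\ref{lem-compress} to $\Phi$ and $k$. Each listed system has $k\le|V|/2$ and at most $\eta v\le|V|$ rows, so Lemmas~\ref{lem-timetable} and~\ref{lem-profile} turn it into an equivalent instance $(\P,k)$ of PID with
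$$v\le|V|\le m\le(1+\eta)(v+c)+2\eta v\le(1+4\eta)v .$$
These instances satisfy $k\le\alpha m$ and $n\le C\sqrt{|V|}\le C\sqrt m$, and $\varphi$ is satisfiable if and only if one of them is a yes-instance. Running the supposed algorithm on all of them decides the original formula in time
$$O^\star\bigl(2^{\eta\nu}\cdot2^{\eta v}\cdot2^{(1+4\eta)hv}\bigr)\le O^\star\bigl(2^{(1-2\delta)\nu}\bigr),$$
contradicting the choice of $q$.
\qed
\end{proof}

\subsection{Small Number of Deletions}

Lemma~\ref{lem-profile} is also useful when the system has just one large test.

\begin{theorem}
\label{thm-small}
With an unbounded number of agents, PID is $\mathsf{W[SAT]}$-hard for the parameter $k$. Moreover, assuming SETH, for every fixed $k\ge2$ and $\eps>0$ it cannot be solved in $O(m^{k+1-\eps})$ time.
\end{theorem}

\begin{proof}
Let $F$ be a formula built from conjunctions and disjunctions whose $\ell$ leaves have the form $\langle E\rangle$ with $E\subseteq V$. A set $U\subseteq V$ makes $\langle E\rangle$ true if $U\cap E\ne\emptyset$. For $1\le k\le|V|$, we construct an instance $(\P,k)$ with $O(|V|+\ell)$ items that is a yes-instance if and only if some set $U$ of size $k$ satisfies $F$.

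Turn $F$ into an acyclic digraph with a source and a sink. A leaf $\langle E\rangle$ becomes a path of two arcs, the second of which has the label $E$. Conjunctions become series compositions, and disjunctions become parallel compositions. The digraph has at most $3\ell$ vertices and no parallel arcs, and at most one labeled arc leaves any vertex. Call an arc \emph{open} if it is unlabeled or its label intersects $U$. Then $U$ satisfies $F$ if and only if there is an open path from the source to the sink.

Our system has the single block $V$, with quota $|V|-k$, and a single test. Its rows are the $g$ vertices other than the sink, and its columns are the $g$ vertices other than the source. Row $u$ has the set $V\setminus E$ if an arc with label $E$ leaves $u$, and the empty set otherwise. If column $i$ is the vertex $u'$, then
$$\theta_{u,i}=\begin{cases}|V\setminus E|-k+1&\text{if $uu'$ is an arc with label $E$,}\\ -k-i&\text{if $u=u'$ or $uu'$ is an unlabeled arc,}\\ |V|+i&\text{otherwise.}\end{cases}$$
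The thresholds of a row are distinct. For $|U|=k$, the set $X=V\setminus U$ reaches the threshold $\theta_{u,i}$ exactly when $u=u'$ or $uu'$ is an open arc. An open path from the source to the sink thus yields a suitable bijection $\sigma$, which moves each vertex of the path to its successor and fixes all other vertices. Conversely, given a suitable $\sigma$, iterate it from the source. The source is not fixed, and by injectivity neither is any vertex entered along an arc. As the digraph is acyclic, we reach the sink along open arcs. So $X$ is a model if and only if $U$ satisfies $F$.

Let $c=|V|+g$, $s=|V|+2c+1$, and $n=s+|V|+g$. Using one selection round, one checking round, and different workers for all duties, we get a timetable. Lemma~\ref{lem-profile} gives the desired instance, with $m=3n+k=O(|V|+\ell)$. Its lists can be written down in $O(m^2)$ time, up to logarithmic factors.

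If all labels are singletons, the source problem asks whether a monotone formula has a satisfying assignment with exactly $k$ true variables. This problem is $\mathsf{W[SAT]}$-complete~\cite{ADF}, which proves the first statement.

For the second, assume $\eps\le1$. Sparsify a $q$-CNF formula with $\eta=\eps/(2k+2)$, and let $\varphi$ be one of the resulting formulas, with $\nu$ variables and $O(\nu)$ clauses. Split the variables into $k+1$ parts of almost equal size. Let $V_i$ be the set of assignments to the $i$th part, and let $V$ be the disjoint union of $V_1,\dots,V_k$. For $a\in V_{k+1}$ and a clause $\psi$, let $E_{a,\psi}=V$ if $a$ satisfies $\psi$, and otherwise let $E_{a,\psi}$ be the set of elements of $V$ that satisfy $\psi$. A set of size $k$ satisfies
$$F=\bigwedge_{i=1}^k\langle V_i\rangle\ \wedge\bigvee_{a\in V_{k+1}}\bigwedge_\psi\langle E_{a,\psi}\rangle$$
exactly when it consists of one element of each of $V_1,\dots,V_k$ and these extend to a satisfying assignment of $\varphi$. The resulting instance has $m=O^\star(2^{\nu/(k+1)})$ items. Since $k+1-\eps\ge2$, an $O(m^{k+1-\eps})$ algorithm would let us build and solve it in $O^\star(2^{(1-2\eta)\nu})$ time. So $q$-\textsc{Sat} could be solved in $O^\star(2^{(1-\eta)\nu})$ time for every $q$, contradicting SETH.
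\qed
\end{proof}

\section{Few Agents}
\label{sec:few}

We now show that Theorem~\ref{thm-main} fails if $C$ is too small. The reason is that, with few agents, a largest feasible set splits into layers that have short descriptions and interact only with nearby layers. Throughout this section, $0<\gamma\le1/16$ is a fixed rational number, $n\le\gamma\sqrt m$, and $\mu=\lceil\gamma m\rceil$. Note that $n^2\le\gamma^2m\le\mu$.

\subsection{Thin Prefixes and Layerings}

{\bf Prefixes of a profile.}
Following~\cite{DHS}, a \emph{prefix} of the profile is a tuple $\Q=(Q_x)_{x\in N}$ in which $Q_x$ is a prefix of $L^x$. There are $(m+1)^n$ of them. Let $I(\Q)=\bigcup_xQ_x$ and $\core(\Q)=\bigcap_xQ_x$. We say that $\Q$ \emph{obstructs} a set $K\subseteq I$ if
\begin{equation}
\label{eq-hall}
|K\cap I(\Q)|<\sum_{x\in N}\left\lceil\frac{|K\cap Q_x|}{n}\right\rceil .
\end{equation}
Let $d_K(\Q)=\sum_x|K\cap(I(\Q)\setminus Q_x)|$, and call $\Q$ \emph{thin} for $K$ if $d_K(\Q)<n^2$. In that case fewer than $n^2$ items of $K$ lie in $I(\Q)\setminus\core(\Q)$. The next lemma extends observations of~\cite[Section~4.1]{DHS} to $n$ agents.

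\begin{lemma}
\label{lem-hall}
A set $K$ is feasible if and only if no prefix obstructs it. Every prefix that obstructs $K$ is thin for $K$.
\end{lemma}

\begin{proof}
A proportional allocation gives each agent $x$ at least $\lceil|K\cap Q_x|/n\rceil$ items of $I(\Q)$, so a feasible set is not obstructed. Conversely, suppose that $K$ is not obstructed. For $1\le i\le\lceil|K|/n\rceil$, join a \emph{slot} $(x,i)$ to the best $n(i-1)+1$ kept items of $x$. Given a set of slots, let $i_x$ be the largest index that it contains for $x$, and let $Q_x$ be the shortest prefix of $L^x$ with $n(i_x-1)+1$ kept items. If there is no such index, let $i_x=0$ and $Q_x=\emptyset$. The set has at most $\sum_xi_x$ slots and $|K\cap I(\Q)|\ge\sum_xi_x$ neighbors. By Hall's theorem, some matching covers all slots. There are at least $|K|$ slots, so the matching covers $K$ and defines a proportional allocation.

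For the second statement, $\sum_x|K\cap Q_x|=n|K\cap I(\Q)|-d_K(\Q)$. So the right side of~(\ref{eq-hall}) is at most $|K\cap I(\Q)|-d_K(\Q)/n+n-1$, and~(\ref{eq-hall}) implies $d_K(\Q)<n(n-1)$.
\qed
\end{proof}

\noindent
{\bf Layerings and candidates.}
A \emph{layering} of $K$ is a partition of $K$ into a set $Y$ and \emph{layers} $K_1,\dots,K_t$, where $t\ge1$, $|Y|\le(t-1)n^2$, each layer has at least $\mu$ items, and all agents prefer every item of $K_i$ to every item of $K_{i+1}$. It follows that $t\le1/\gamma$ and $|Y|\le\mu$.

Fix an agent $a$. A set is \emph{simple} if it has the form $J\setminus I(\Q)$, where $J$ is a possibly empty interval of $L^a$ and $\Q$ is a prefix. A \emph{candidate} is a set that differs from some simple set in at most $7\mu$ items.

\begin{lemma}
\label{lem-layers}
If $K$ is a feasible set of maximum size and $|K|\ge\mu$, then $K$ has a layering in which every layer is a candidate.
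\end{lemma}

\begin{proof}
There is a layering with one layer. Take one with as many layers as possible, and let $A$ be any of its layers. If $\Q$ is thin for $K$, then all agents prefer $A\cap\core(\Q)$ to $A\setminus I(\Q)$, and fewer than $n^2$ items of $A$ lie in neither set. If both sets had at least $\mu$ items, we could make them separate layers and move the rest of $A$ to $Y$. So one of them is smaller than $\mu$. Call a thin prefix \emph{early} if $|A\cap\core(\Q)|<\mu$, and \emph{late} otherwise. Late prefixes satisfy $|A\setminus I(\Q)|<\mu$. The empty prefix is early and the full prefix is late.

For each agent $x$, choose an early prefix $\Q^x$ whose $x$-component $E_x$ is longest, and let $E=\bigcup_xE_x$. Then $I(\Q)\subseteq E$ for every early $\Q$. Since the $y$-component of $\Q^x$ is contained in $E_y$, we have
$$\sum_{y\in N}\sum_{x\in N}|K\cap(E_x\setminus E_y)|\le\sum_{x\in N}d_K(\Q^x)<n^3 .$$
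So some agent $y$ satisfies $|K\cap(E\setminus E_y)|<n^2$. As $\Q^y$ is early and thin, $|A\cap E_y|<\mu+n^2$. Hence $|A\cap E|<3\mu$.

Let $F$ be the shortest $a$-component of a late prefix. Then $F\subseteq I(\Q)$ for every late $\Q$, and $|A\setminus F|<\mu+n^2\le2\mu$. Let $J$ be the smallest interval of $L^a$ containing $A$. The set $S=(J\cap F)\setminus E$ is simple, and $|A\setminus S|<5\mu$.

We claim that $|S\setminus K|<n$. Otherwise, add $n$ items of $S\setminus K$ to $K$. The resulting set $K'$ is not feasible, so some prefix $\Q$ obstructs it. By Lemma~\ref{lem-hall}, $\Q$ is thin for $K'$, and hence for $K$. If $\Q$ is early, then no new item lies in $I(\Q)$, and both sides of~(\ref{eq-hall}) are the same for $K$ and $K'$. If $\Q$ is late, then all new items lie in $I(\Q)$. Passing from $K$ to $K'$ then increases the left side by $n$, and each of the $n$ terms on the right by at most one. In both cases $\Q$ also obstructs $K$, a contradiction.

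Finally, $J$ intersects no other layer, so $S\cap K\subseteq A\cup Y$. Thus $|S\setminus A|<|Y|+n\le2\mu$, and $A$ is a candidate.
\qed
\end{proof}

\subsection{An Algorithm for Few Agents}

\begin{theorem}
\label{thm-few}
For every $\eps>0$ there is a $\gamma>0$ such that PID can be solved in $O(2^{\eps m})$ time on the instances with $n\le\gamma\sqrt m$.
\end{theorem}

\begin{proof}
We compute the maximum size of a feasible set. First we test all sets of size less than $\mu$. Then we enumerate all $t\le1/\gamma$, all sets $Y$ with $|Y|\le\mu$, and all sizes $m_1,\dots,m_t$ between $\mu$ and $m$. For each choice, we decide whether there are candidates $K_1,\dots,K_t$ disjoint from $Y$, with $|K_i|=m_i$ and with all agents preferring $K_i$ to $K_{i+1}$, such that $K=Y\cup K_1\cup\dots\cup K_t$ is feasible. By Lemma~\ref{lem-layers}, the largest feasible size found is the maximum.

For such a sequence, feasibility can be checked locally. Put $K_0=K_{t+1}=\emptyset$. Say that a prefix $\Q$ is \emph{located at} $i\in\{1,\dots,t\}$ if $K_{i-1}\subseteq\core(\Q)$, and either $i=t$ or $K_{i+1}\not\subseteq I(\Q)$.

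Every prefix $\Q$ that is thin for $K$ is located somewhere. Indeed, let $i$ be the least index with $K_i\not\subseteq\core(\Q)$, or $i=t$ if there is none. If $i<t$, then some $Q_x$ omits an item of $K_i$, and hence all of $K_{i+1}$. So $K_{i+1}\subseteq I(\Q)$ would give $d_K(\Q)\ge\mu\ge n^2$, which is impossible.

If $\Q$ is located at $i$, then all layers before $K_i$ lie in $\core(\Q)$, and all layers after $K_{i+1}$ avoid $I(\Q)$. Both sides of~(\ref{eq-hall}) can then be computed from $Y$, $K_i$, $K_{i+1}$, and $m_1+\dots+m_{i-1}$. By Lemma~\ref{lem-hall}, $K$ is feasible if and only if, for each $i$, no prefix located at $i$ obstructs it. For the enumerated data, this is a condition on the triple $(K_{i-1},K_i,K_{i+1})$ alone, and it can be checked by trying all prefixes. Dynamic programming over $i$, with the pairs $(K_{i-1},K_i)$ as states, therefore decides whether a suitable sequence exists.

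There are at most $(m+1)^{n+2}$ simple sets. For large $m$ we have $7\mu\le8\gamma m$, so the candidates can be enumerated in a list of length at most $\Gamma=(m+1)^{n+2}\,2^{H(8\gamma)m}$. The number of sets of size at most $\mu$ is also at most $\Gamma$. The total running time is therefore
$$m^{O(1/\gamma)}\cdot\Gamma^4\cdot(m+1)^n=2^{4H(8\gamma)m+O(\sqrt m\log m)} .$$
It suffices to choose $\gamma$ with $4H(8\gamma)<\eps$.
\qed
\end{proof}

\section{Conclusion}

Under SETH, exhaustive search has the optimal exponential base for \textsc{Proportionality by Item Deletion}, both in general and for each budget $k\le\alpha m$ with $0<\alpha\le1/2$. The transition from bases close to $1$ to bases close to $2$ then takes place when the number of agents is of order $\sqrt m$.

Our results determine the two limits of the function $\beta(C)$ but not its values, and it would be interesting to know whether $\beta(C)<2$ for every fixed $C$. For fixed $k$ a gap remains: Theorem~\ref{thm-small} gives the exponent $k+1$, while exhaustive search with a standard matching algorithm gives $k+5/2$. We also leave open whether PID, parameterized by $k$, belongs to $\mathsf{W[SAT]}$.

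\end{document}
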